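# How Accurately Must Detours Be Predicted to Warm-Start All-Pairs Shortest Paths?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polak and Schmidt warm-start All-Pairs Shortest Paths (APSP) from a prediction of *which* vertices cause the shortest detours. Their algorithm uses fast matrix multiplication and takes time $O(n^{2.83})$, plus $O(n)$ per mispredicted pair. We ask what can be done with an approximate prediction of *how long* the detours are, and find a threshold at the factor $4/3$.

Suppose all but $\eta$ detours are predicted within a factor $c$. After preprocessing the prediction once, we compute exact APSP, without matrix multiplication, in expected time $\tilde O(n^{2.75}+\eta)$ for every $c<4/3$. The time falls to $\tilde O(n^{2.5}+\eta)$ for $c=1+\Theta(1/\log n)$, and to $\tilde O(n^2+n^2\eta^{1/3})$ for $c=1+1/n$. The output is correct for every prediction. Under the combinatorial 4-Clique Hypothesis, every $c>4/3$ forces combinatorial algorithms to take time $n^{3-o(1)}$ even when $\eta=0$, and the linear dependence on $\eta$ is optimal. A near-optimal prediction can be learned in polynomial time from $O(\sqrt n)$ samples.

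## 1 Introduction

In the All-Pairs Shortest Paths (APSP) problem, the input is a weighted digraph with $n$ vertices and $m$ edges, and the output is its distance matrix. Running Dijkstra's algorithm $n$ times takes time $\tilde O(mn)$. Alman and Vassilevska Williams [AV26] recently gave the first truly subcubic algorithm, and follow-up work includes an $O(n^{2.993})$ bound [BZ26]. These algorithms are algebraic. For combinatorial algorithms, even Boolean matrix multiplication has seen only subpolynomial savings [CLW26].

Much more can be saved when instances resemble each other. Polak and Schmidt [PS26] express the resemblance through the *detours* $d(u,x)+d(x,y)-d(u,y)$. For each pair $(u,y)$, their algorithm receives a list that should contain the $\Theta(n^{0.83})$ vertices $x$ of smallest detour. It runs in time $O(n^{2.83})$, plus $O(n)$ for each pair that the lists fail to compute or certify. The lists are checked with the dominance-product technique of Chan, Vassilevska Williams, and Xu [CVX23].

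A list has no numerical tolerance. If many detours are nearly equal, a tiny change can reorder them and invalidate it. A model of travel times is more likely to say that a detour takes between ten and twelve minutes, and to be occasionally far off.

> *How accurately must the lengths of detours be predicted in order to speed up APSP, and what does one wrong length cost?*

**Why is accuracy an issue at all?** An algorithm that trusted the prediction could use any approximation factor, since it would only need to know which detours are zero. A warm-started algorithm must also be correct when the prediction is wrong. It has to rule out that any of up to $n^3$ supposedly positive detours has vanished, while looking at only a small fraction of them. We show that the approximation factor determines whether this can be done combinatorially.

### 1.1 Our contribution

**Prediction.** The digraph $(V,E)$ is fixed, and an instance is a weight function $w$. For a source $u$ and an edge $e=(x,y)$, the *detour* is
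$$\delta(u,e):=d(u,x)+w(e)-d(u,y)\ \ge 0 .$$
This is the detour of [PS26] with the second leg travelled along $e$. The two agree whenever $e$ is itself a shortest path. A *prediction* is a table $P:V\times E\to\mathbb R_{\ge0}$. It need not come from any weight function. We preprocess it once, without seeing $w$, and can then use it for any number of instances.

**Error definition.** For $c\ge1$, the pair $(u,e)$ is *accurate* if
$$P(u,e)\le\delta(u,e)\le c\cdot P(u,e).$$
The *prediction error* $\eta_c$ is the number of inaccurate pairs. It refers only to the true distances, and ignores how wrong the inaccurate entries are.

For example, let $P$ consist of the detours of an earlier instance, divided by $\sqrt c$. Then $\eta_c$ counts the detours that have changed by more than a factor $\sqrt c$. Weights and distances may change by far more than the small detours do.

**Theorem 1.** *Fix an integer $k\ge2$ and a constant $1\le c<\frac{2k}{2k-1}$. A prediction can be preprocessed in expected time $\tilde O(mn)$ so that, for any weights, APSP can be computed in expected time*
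$$\tilde O\big(n^{3/2+1/(2k)}\sqrt m+\eta_c\big).$$
*For $c=1+1/(4\lceil\log_2 n\rceil)$, the expected time is $\tilde O(n^{3/2}\sqrt m+\eta_c)$.*

Thus a wrong detour costs polylogarithmic time. With more accuracy, we can reach the size of the output.

**Theorem 2.** *For any $\varepsilon>0$, possibly depending on $n$, a prediction can be preprocessed in expected polynomial time so that, for any weights, APSP can be computed in expected time*
$$\tilde O\big(n^2+\varepsilon n^3+n^2\eta_{1+\varepsilon}^{1/3}\big).$$

The combinatorial 4-Clique Hypothesis (see, e.g., [ABV18]) says that no combinatorial algorithm detects a 4-clique in $N$-vertex graphs in time $N^{4-\Omega(1)}$. As usual, "combinatorial" informally excludes fast matrix multiplication and its relatives. Under this hypothesis, neither the factor $4/3$ (the case $k=2$) nor the term $\eta_c$ in Theorem 1 can be improved combinatorially.

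**Theorem 3.** *Suppose an always-correct APSP algorithm preprocesses $(V,E,P)$ in expected polynomial time and, for some constant $\sigma>0$, has one of the following guarantees.*

- *(a) For some constant $c>4/3$, it takes expected time $O(n^{3-\sigma})$ whenever $\eta_c=0$.*
- *(b) For some constant $2<\theta\le3$, it takes expected time $O(n^{\theta-\sigma})$ whenever $\eta_{1+1/n}\le n^\theta$.*

*Then a combinatorial reduction to this algorithm detects 4-cliques in time $N^{4-\Omega(1)}$, with bounded error.*

For dense graphs, the results are as follows.

| Accuracy $c$ | Time per instance |
|---|---|
| $1+1/n$ | $\tilde O(n^2+n^2\eta_c^{1/3})$ |
| $1+1/(4\lceil\log_2n\rceil)$ | $\tilde O(n^{2.5}+\eta_c)$ |
| below $2k/(2k-1)$ | $\tilde O(n^{2.5+1/(2k)}+\eta_c)$ |
| below $4/3$ | $\tilde O(n^{2.75}+\eta_c)$ |
| above $4/3$ | at least $n^{3-o(1)}$, even for $\eta_c=0$ (combinatorial, conditional) |

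Compared with [PS26], the exponents are smaller and the algorithm of Theorem 1 benefits from sparsity. We also avoid matrix multiplication, which Polak and Schmidt name as an obstacle to implementing their method. The two error measures are incomparable: theirs needs the short detours to be identified exactly, and ours needs most detours to be estimated. Their algorithm is deterministic and needs no preprocessing, whereas ours is Las Vegas and relies on it.

**Where 4/3 comes from.** Take two sources $u,r$ and four edges $xy,xy',x'y,x'y'$. Expanding the definitions gives
$$\delta(u,xy)=\delta(u,xy')+\delta(u,x'y)+\delta(r,xy)+\delta(r,x'y')-\delta(u,x'y')-\delta(r,xy')-\delta(r,x'y).$$
If the seven detours on the right lie in $[\lambda,c\lambda]$, the one on the left is at least $(4-3c)\lambda$. For $c<4/3$, we learn that it is positive without inspecting it. The algorithm makes such inferences in bulk. It must do so before the distances are known, and without depending heavily on any single entry of $P$.

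**Algorithm outline.** Stage 1 is the preprocessing. It samples *landmarks* and pairs each $(u,e)$, when possible, with a landmark whose predicted detour on $e$ is almost the same. For each source, it then groups the edges into *blocks* of small diameter.

Stage 2 runs Dijkstra's algorithm from the landmarks. This gives lower bounds on the edge weights of each block, each a sum of a term for the tail and a term for the head.

Stage 3 runs a lazy Dijkstra search from every source. It reads edges of a block only when the lower bound fails to exclude them. Almost every such failure can be charged to an inaccurate pair.

**Origins of the techniques.** Comparing detours against a sampled pivot is Fredman's trick [Fre76], as used in [CVX23, PS26]. Landmark lower bounds [GH05] and lazy edge evaluation [DS16] are familiar in route planning. Our blocks come from the Baswana–Sen spanner construction [BS07], modified to control congestion. Other low-congestion spanners appear in [BKR24, CP26]. Decomposing a graph in order to find edges of large potential difference is an idea from [BLN+20]. Theorem 2 uses volumetric spanners [HK16]. Theorem 3 absorbs the preprocessing time by splitting into small instances, as in [VW18, HKNS15].

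### 1.2 Learnability

Finding the best lists for a set of sample instances is NP-hard [PS26]. Our error is a sum of terms that each involve one entry of $P$, which makes the corresponding problem easy.

**Proposition 4.** *Let $\mathcal W$ be any distribution over polynomially bounded positive integer weights. Given $T$ independent samples, one can compute in polynomial time a prediction $\hat P$ of minimum average error on the samples. With high probability,*
$$\mathbb E_{\mathcal W}\,\eta_c(\hat P)\le4\min_P\mathbb E_{\mathcal W}\,\eta_c(P)+O(mn\log n/T).$$

*Proof.* Detours are integers, so rounding an entry of $P$ up to an integer never makes it inaccurate. Each entry therefore has $n^{O(1)}$ relevant values. Solve the samples and choose each entry to minimize its empirical failure rate.

For a fixed entry and value, let $q$ and $\hat q$ be the true and empirical failure rates. By Chernoff and union bounds, with high probability all of these satisfy $q\le2\hat q+O(\log n/T)$ and $\hat q\le2q+O(\log n/T)$. Apply the first inequality to the chosen value and the second to the optimal value, and sum over the entries. ∎

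For $T=\lceil\sqrt{m/n}\rceil$, the additive term is absorbed by the running time in Theorem 1.

### 1.3 Open problems

We do not prove that the intermediate exponents in the table are optimal, and we do not settle the case $c=4/3$.

**Open Problem 1.** Is time $n^{2+o(1)}+\tilde O(\eta_c)$ possible for some $c=1+n^{-o(1)}$?

Our preprocessing is static. Over a long sequence of instances, one would like the prediction to follow the weights.

**Open Problem 2.** Can the structure of Theorem 1 support changes to $P$ in amortized polylogarithmic time per entry?

### 1.4 Notation and preliminaries

The digraph is strongly connected and has no loops or parallel edges. Strong connectivity can be arranged by adding a cycle of heavy edges. Weights are positive reals, which we only add, subtract, and compare.

We assume that the nonzero entries of $P$ are within a factor $n^{O(1)}$ of each other. A larger ratio $\Phi$ multiplies the running times by $O(\log\Phi)$. The notation $\tilde O$ hides factors polylogarithmic in $n$. Expectations include the randomness of the preprocessing, and the weights are chosen independently of it.

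A *block* is a set of edges together with a vertex called its *center*. The edges of a block with tail $v$, if there are any, form an *out-bundle at $v$*. Those with head $v$ form an *in-bundle at $v$*. Each edge of a block thus lies in one out-bundle and one in-bundle. A *tether* of a bundle at $v$ is a walk between $v$ and the center. It may be empty, may ignore edge directions, and may use edges outside the block.

### 1.5 Organization

Sections 2–4 present the three stages and prove Theorem 1. Section 5 proves Theorem 2, and Section 6 proves Theorem 3.

## 2 Stage 1: Grouping the edges into blocks

We need few bundles, short tethers, and no edge on which too many bundles depend. The *load* of an edge $f$ is the total size of the bundles whose tethers contain $f$.

**Lemma 5.** *Let $2\le k\le\lceil\log_2n\rceil$ and $H\subseteq E$. In expected time $\tilde O(|H|)$, one can partition $H$ into blocks and give every bundle a tether in $H$, so that:*

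1. *there are $O(k^3n^{1/k}\log^2n)$ bundles at each vertex;*
2. *the tethers of any out-bundle and any in-bundle of the same block have at most $2k-1$ edges in total;*
3. *every edge has expected load $O(k^2)$.*

*Proof.* Put $p=n^{-1/k}$ and $\tau=4k^2\ln n/p$. The construction has $k$ rounds. Round $i$ starts with a set $H_i$ of remaining edges. Let $\deg_i(v)$ count the edges of $H_i$ at $v$, in either direction. Each vertex $v$ with $\deg_i(v)>0$ has a center $z_i(v)$ and a walk $W_i(v)$ to it with $i-1$ edges. Initially $H_1=H$ and $z_1(v)=v$.

**Removing edges.** For a vertex $x$ and a center $z$, consider the remaining edges at $x$ whose other end has center $z$. As long as some such group is nonempty and holds at least a $1/\tau$ fraction of the edges remaining at $x$, remove it. In round $k$ we drop the fraction requirement, so that all edges are removed.

Call $x$ the *outer* end of the removed edges, and their other ends *inner*. Edges with tail $x$ go to the block $(i,z,+)$, and edges with head $x$ go to the block $(i,z,-)$. Both blocks have center $z$. In each block, one kind of bundle sits at outer ends and the other kind at inner ends.

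An inner bundle at $y$ gets the tether $W_i(y)$. An outer bundle picks one of its edges uniformly at random. Its tether is this edge followed by $W_i(y)$, where $y$ is the inner end of the edge. The lengths are $i-1$ and $i$, which proves property 2.

**Choosing new centers.** If $i<k$, let $H_{i+1}$ be the edges still remaining, and sample each current center independently with probability $p$. Consider a vertex $x$ with $\Delta=\deg_{i+1}(x)>0$. Let $Y$ count its remaining edges whose other end has a sampled center.

If $Y\ge(1-1/k)p\Delta$, then $x$ picks one of these $Y$ edges uniformly. Otherwise $x$ is *unlucky*, and picks uniformly among all $\Delta$ edges. If the picked edge leads to $y$, set $z_{i+1}(x)=z_i(y)$, and let $W_{i+1}(x)$ be that edge followed by $W_i(y)$.

Condition on everything before this sampling. Since no further group could be removed, $Y$ is a sum of independent variables in $[0,\Delta/\tau]$, with mean $p\Delta$. By the Chernoff bound, $x$ is unlucky with probability at most $\exp(-p\tau/(2k^2))=n^{-2}$. Hence $x$ picks any fixed one of its edges with probability at most
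$$\frac{p}{(1-1/k)p\Delta}+\frac{n^{-2}}{\Delta}\le\frac{1+3/k}{\Delta}.\tag{1}$$

**Load.** Fix an edge $f$, and let $\ell_i$ be the sum of $\deg_i(v)$ over the vertices $v$ with $f\in W_i(v)$. Then $\ell_1=0$. The walk $W_{i+1}(x)$ contains $f$ only if $x$ picks $f$, or picks an edge to some $y$ with $f\in W_i(y)$. There are at most $2+\ell_i$ such choices of a vertex and an edge. By (1), each contributes at most $1+3/k$ to $\ell_{i+1}$ in expectation. Therefore
$$\mathbb E\,\ell_{i+1}\le(1+3/k)(2+\mathbb E\,\ell_i),$$
and $\mathbb E\,\ell_i=O(k)$ for all $i\le k$.

The inner bundles of round $i$ contribute at most $\ell_i$ to the load of $f$. An outer bundle $B$ picks each of its edges with probability $1/|B|$. Its expected contribution is thus the number of its edges that equal $f$ or have an inner end $y$ with $f\in W_i(y)$. Over all outer bundles of the round, this sums to at most $1+\ell_i$. Summing over the rounds gives property 3.

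**Number of bundles.** Let $N_i$ be the number of centers in round $i$. A center survives only if it is sampled or inherited by an unlucky vertex. So $\mathbb E N_{i+1}\le p\,\mathbb E N_i+1/n$, which gives $\mathbb E N_k\le2n^{1/k}$. We restart the construction if $N_k>4n^{1/k}$. This happens with probability at most $1/2$, so it at most doubles the expected loads.

In each round, a vertex $v$ has at most two inner bundles, and at most two outer bundles per removal with outer end $v$. For $i<k$, each such removal multiplies the remaining degree of $v$ by at most $1-1/\tau$, so there are $O(\tau\log n)$ of them. In round $k$ there are at most $N_k$. This proves property 1.

**Running time.** Keep the groups at each vertex in a heap ordered by size, and re-examine a vertex whenever it loses an edge. Each round then takes time $\tilde O(|H|)$. ∎

**The preprocessing.** Choose $\gamma>0$ so that
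$$\beta:=c(1+\gamma)-1<\frac1{2k-1}.$$
For fixed $k$ and $c$, a constant $\gamma$ works. For the last claim of Theorem 1, take $k=\lceil\log_2n\rceil$ and $\gamma=1/(8k)$, and note that $n^{1/k}\le2$.

The *level* $\lambda(u,e)$ is $P(u,e)$ rounded down to an integer power of $1+\gamma$, or $0$ if $P(u,e)=0$. There are $L=\tilde O(1)$ levels, and every accurate pair satisfies
$$\lambda(u,e)\le\delta(u,e)\le(1+\beta)\lambda(u,e).\tag{2}$$

We may assume $m>n^{1+1/k}$, since otherwise $n$ runs of Dijkstra's algorithm already prove Theorem 1. Order $V$ uniformly at random, and call the first
$$s:=\Big\lceil\sqrt{m/n^{1+1/k}}\Big\rceil$$
vertices *landmarks*. For each edge $e$, divide the sources into *classes* according to $\lambda(u,e)$. If the first vertex in the class of $u$ is a landmark, it is the *pivot* of $(u,e)$. Otherwise $(u,e)$ has no pivot.

Let $H_{u,r,\lambda}$ be the set of edges $e$ for which $(u,e)$ has pivot $r$ and level $\lambda$. Apply Lemma 5 to every nonempty $H_{u,r,\lambda}$. For each source, store its edges without a pivot. For each landmark $r$ and edge $e$, store the sources $u$ for which $(u,e)$ has pivot $r$. All this takes expected time $\tilde O(mn)$.

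## 3 Stage 2: Computing lower bounds

Once the weights arrive, we prepare the following object for every source.

A *plan* for $u$ consists of disjoint blocks, a set $O_u$ of *open* edges, and a real *offset* $o(B)$ for each bundle $B$. All edges outside the blocks must be open. Every edge $e\notin O_u$, with out-bundle $B^+$ and in-bundle $B^-$, must satisfy
$$w(e)\ge o(B^+)+o(B^-).\tag{3}$$

Condition (3) will ensure correctness. For speed, the lower bounds must also be large enough. In the analysis, we declare some bundles *dirty* and the others *clean*. For every clean out-bundle $B^+$ at $x$ and every clean in-bundle $B^-$ at $y$ of the same block, we require
$$o(B^+)+o(B^-)\ge d(u,y)-d(u,x).\tag{4}$$
This is required whether or not $(x,y)$ is an edge. Equality is allowed only in blocks all of whose edges have $P(u,e)=0$. Given such a declaration, the *cost* of the plan is
$$n+|O_u|+(\text{number of bundles})+\sum_{B\text{ dirty}}|B|.$$
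The algorithm does not need to know which bundles are dirty.

**Lemma 6.** *After Stage 1, one can compute plans for all sources so that both the expected running time and the expected total cost are $\tilde O(n^{3/2+1/(2k)}\sqrt m+\eta_c)$.*

*Proof.* Run Dijkstra's algorithm from every landmark $r$, and compute $\delta(r,e)$ for all edges $e$. Put $e$ into $O_u$ if $(u,e)$ has no pivot, or if its pivot $r$ has $\delta(r,e)<\lambda(r,e)$. The stored lists give these sets in time $O(sm+\sum_u|O_u|)$.

The plan for $u$ uses the blocks of all the sets $H_{u,r,\lambda}$. In a block of $H_{u,r,\lambda}$, an out-bundle at $x$ gets offset $-d(r,x)$, and an in-bundle at $y$ gets offset $d(r,y)+\lambda$.

**Correctness.** With these offsets, (3) says that $\delta(r,e)\ge\lambda$. We have opened all edges for which this fails.

**Dirty bundles.** Call $(u,e)$ *suspect* if it has a pivot $r$ and at least one of $(u,e)$ and $(r,e)$ is inaccurate. In a class with $a$ sources, $a'$ of them inaccurate, the first source is inaccurate with probability $a'/a$. The class therefore contributes at most $2a'$ suspect pairs in expectation, for a total of at most $2\eta_c$.

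Declare a bundle of the plan for $u$ dirty if its tether contains an edge $e$ with $(u,e)$ suspect. Once the order of $V$ is fixed, so are the suspect pairs. By Lemma 5(3), the dirty bundles of all plans have expected total size $O(k^2\eta_c)$.

To check (4), fix $H_{u,r,\lambda}$ and put $\varphi(v)=d(u,v)-d(r,v)$. If $e=(x',y')\in H_{u,r,\lambda}$ and $(u,e)$ is not suspect, then by (2),
$$|\varphi(x')-\varphi(y')|=|\delta(u,e)-\delta(r,e)|\le\beta\lambda .$$
The tethers of a clean out-bundle at $x$ and a clean in-bundle at $y$ of the same block join $x$ to $y$ by at most $2k-1$ such edges. Hence
$$d(u,y)-d(u,x)\le d(r,y)-d(r,x)+(2k-1)\beta\lambda .$$
Since $(2k-1)\beta<1$, this gives (4), with strict inequality unless $\lambda=0$.

**Running time and cost.** A class of size $a$ has no landmark with probability at most $(1-s/n)^a$. It thus contributes at most $a(1-s/n)^a\le n/s$ pairs without a pivot in expectation. There are at most $mL$ classes, and all other open pairs are suspect. So
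$$\mathbb E\sum_u|O_u|\le mnL/s+2\eta_c .$$
There are at most $nsL$ sets $H_{u,r,\lambda}$, each with $\tilde O(n^{1+1/k})$ bundles. The landmark searches take time $\tilde O(sm)\le\tilde O(sn^2)$. The expected time and cost are therefore
$$\tilde O\big(mn/s+sn^{2+1/k}+\eta_c\big),$$
which is the claimed bound by the choice of $s$. ∎

## 4 Stage 3: Searching lazily

The search treats each block as a complete bipartite graph whose weights are the lower bounds (3). When one of these virtual edges would come next in Dijkstra's order, it reads one real edge from each of the two bundles involved.

**Lemma 7.** *Given a plan for $u$, one can compute all distances from $u$ in time $\tilde O(\mathrm{cost}+\zeta_u)$, where $\zeta_u$ is the number of edges $e$ with $P(u,e)=0<\delta(u,e)$.*

*Proof.* We maintain a set $S$ of settled vertices and labels $D[v]\ge d(u,v)$. To *release* an edge means to relax it now if its tail is settled, and otherwise to schedule its relaxation for the moment its tail is settled. Each bundle is a stored list with a read pointer. It is *alive* until its last edge has been read.

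> 1. Set $S=\emptyset$, $D[u]=0$, and $D[v]=\infty$ for $v\ne u$. Release all edges of $O_u$.
> 2. While $S\neq V$:
>    - Let $v\notin S$ have the smallest label.
>    - Let $\alpha$ be the minimum of $D[x]+o(B^+)+o(B^-)$, where $B^+$ is an alive out-bundle at some $x\in S$, and $B^-$ is an alive in-bundle of the same block at some $y\notin S$. If there is no such pair, let $\alpha=\infty$.
>    - If $D[v]\le\alpha$, settle $v$.
>    - Otherwise make a *reading step*: read and release the next edge of each of the two minimizing bundles.

**Correctness.** Suppose the labels of the settled vertices are correct. We claim that
$$\min\{D[v],\alpha\}\le d(u,t)\qquad\text{for all }t\notin S.\tag{5}$$
This is clear in the first iteration, which settles $u$. Afterwards, let $e=(x,y)$ be the first edge leaving $S$ on a shortest path from $u$ to $t$. Then $D[x]+w(e)\le d(u,t)$. If $e$ has been released, then $D[v]\le D[y]\le D[x]+w(e)$. Otherwise $e\notin O_u$ and both of its bundles are alive, so $\alpha\le D[x]+w(e)$ by (3). This proves (5).

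Taking $t=v$ shows that every vertex has the correct label when it is settled. Each iteration settles a vertex or advances a pointer, so the search terminates.

**Number of reading steps.** At most $\sum_{B\text{ dirty}}|B|$ reading steps involve a dirty bundle. Consider a step with clean bundles $B^+$ at $x$ and $B^-$ at $y$. Since $\alpha<D[v]$, inequality (5) gives $\alpha\le d(u,y)$. Inequality (4) gives $\alpha\ge d(u,y)$. So (4) holds with equality, and the edge $e'=(x',y)$ read from $B^-$ has $P(u,e')=0$. There are two cases.

- If $\delta(u,e')>0$, then $e'$ is counted by $\zeta_u$. It is read from its in-bundle only once.
- If $\delta(u,e')=0$, then $d(u,x')=d(u,y)-w(e')<\alpha$, so $x'\in S$ by (5). The edge is relaxed at once, and $D[y]$ falls from at least $D[v]>\alpha$ to its final value $\alpha$. This happens at most once for each $y$.

Hence at most $\zeta_u+n$ reading steps involve two clean bundles.

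**Running time.** For each block, keep a heap of the alive out-bundles at settled vertices $x$, with keys $D[x]+o(B^+)$. Keep a second heap of the alive in-bundles at unsettled vertices, with keys $o(B^-)$. A global heap holds the sum of the two minima of each block, and so provides $\alpha$. Every bundle enters and leaves its heap at most once, and every release causes at most one relaxation. The bound follows. ∎

*Proof of Theorem 1.* Preprocess as in Section 2, compute the plans of Lemma 6, and apply Lemma 7 to each source. Since $\sum_u\zeta_u\le\eta_c$, the expected time is as claimed. Correctness uses only (3), which holds for every prediction and every outcome of the random choices. ∎

## 5 Reaching near-quadratic time

With very accurate predictions, we can dispense with landmarks and derive offsets from $P$ itself. The difficulty is then to find all the edges that violate (3). We use the following result.

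**Fact 8** (Hazan and Karnin [HK16]). *Given a finite set $A\subset\mathbb R^\kappa$, one can find in polynomial time a subset of at most $12\kappa$ vectors, called a volumetric spanner, such that every vector of $A$ is a linear combination of them whose coefficient vector has Euclidean norm at most $1$.*

By Cauchy–Schwarz, a linear function of absolute value at most $t$ on the spanner has absolute value at most $\sqrt{12\kappa}\,t$ on all of $A$.

*Proof of Theorem 2.* Write $\eta=\eta_{1+\varepsilon}$, $k=\lceil\log_2n\rceil$, and $\xi=4k\varepsilon$. Now let $\lambda(u,e)$ be $P(u,e)$ rounded down to a power of $2$, or $0$ if $P(u,e)=0$. In the preprocessing, apply Lemma 5 to $\{e:\lambda(u,e)=\lambda\}$ for each source $u$ and level $\lambda$. Each source gets $\tilde O(1)$ bundles at each vertex.

Declare a bundle of source $u$ dirty if its tether contains an edge $e$ with $(u,e)$ inaccurate. The dirty bundles have expected total size $O(k^2\eta)$.

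**Offsets.** Fix a source $u$ and a level $\lambda$, and put $g(e)=w(e)-P(u,e)$. For a bundle $B$, let $\psi(B)$ be the sum of $g$ along its tether, walking from the center and negating the terms of edges traversed backwards. All values $\psi(B)$, for all sources, take time $\tilde O(n^2)$ to compute. Set
$$o(B^+)=-\psi(B^+),\qquad o(B^-)=\psi(B^-)+\lambda/2 .$$

If $e=(x',y')$ has level $\lambda$ and $(u,e)$ is accurate, then $g(e)$ differs from $d(u,y')-d(u,x')$ by $\delta(u,e)-P(u,e)\in[0,2\varepsilon\lambda]$. So clean bundles $B^+$ at $x$ and $B^-$ at $y$ of one block satisfy
$$\big|\psi(B^-)-\psi(B^+)-\big(d(u,y)-d(u,x)\big)\big|\le(2k-1)\cdot2\varepsilon\lambda .\tag{6}$$
If $\xi<1/2$, this implies (4), with strict inequality unless $\lambda=0$.

For an edge $e$ with bundles $B^+$ and $B^-$, define its *residual*
$$\rho(u,e)=w(e)-P(u,e)+\psi(B^+)-\psi(B^-).$$
If $|\rho(u,e)|\le\lambda/2$, then (3) holds, because $P(u,e)\ge\lambda$. It therefore suffices to find and open all pairs with $|\rho(u,e)|>\lambda/2$.

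Call a pair *noisy* if $|\rho(u,e)|>\xi\lambda$. By (6), an accurate pair whose two bundles are clean is not noisy. The expected number of noisy pairs is thus $\tilde O(\eta)$.

**Cells.** Take an integer $1\le b\le n$, and split $V$ into $\lceil n/b\rceil$ groups of size at most $b$. A *cell* consists of the pairs $(u,(x,y))$ of one level with $u$, $x$, and $y$ in three given groups. There are $\tilde O((n/b)^3)$ cells.

The residuals of a cell are linear forms in at most $b^2$ edge weights, $\tilde O(b^2)$ values $\psi(B)$, and the constant $1$. Their coefficients are known during the preprocessing. Let $\kappa=b^2\log^{O(1)}n$ bound the number of these variables. Call $b$ *admissible* if $\sqrt{12\kappa}\,\xi\le1/2$, which also implies $\xi<1/2$.

Fix an admissible $b$. During the preprocessing, partition each cell into sets $S_1,S_2,\dots$ of size at most $12\kappa$. Here $S_j$ is a volumetric spanner of the coefficient vectors of the pairs not in $S_1\cup\dots\cup S_{j-1}$. If $S_j$ contains no noisy pair, then by Fact 8 every pair in a later set has $|\rho|\le\sqrt{12\kappa}\,\xi\lambda\le\lambda/2$.

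**Finding the large residuals.** Given the weights, evaluate the residuals of $S_1$. Then, for each $i\ge0$ such that $S_{2^i+1}$ exists, pick $j\le2^i$ uniformly at random and evaluate $S_j$. If it contains a noisy pair, evaluate all the existing sets among $S_{2^i+1},\dots,S_{2^{i+1}}$. By the previous paragraph, this always finds every pair with $|\rho|>\lambda/2$.

If the cell has $\nu$ noisy pairs, then $S_j$ contains one with probability at most $\nu/2^i$. Each of the $O(\log n)$ values of $i$ therefore takes expected time $O(\kappa(1+\nu))$. Over all cells, the expected time is
$$\tilde O(n^3/b+b^2\eta).\tag{7}$$

**Running time.** All opened pairs are noisy, so the plans have expected total cost $\tilde O(n^2+\eta)$. By Lemma 7, the searches also fit within (7).

The admissible values of $b$ are those up to $1/(\varepsilon\log^{O(1)}n)$. If there are none, then $n$ runs of Dijkstra's algorithm take time $\tilde O(\varepsilon n^3)$. Otherwise, the largest admissible power of two not exceeding $n/\max\{1,\eta\}^{1/3}$ turns (7) into the claimed bound. Since $\eta$ is unknown, we preprocess all admissible powers of two, interleave their executions, and stop when one finishes. ∎

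## 6 The factor 4/3 and the error term are optimal

The reduction rests on a small computation. For three bits $\chi_u,\chi_x,\chi_y$ with sum $h$,
$$\chi_u+\chi_x+\chi_y-2(\chi_u\chi_x+\chi_x\chi_y+\chi_u\chi_y)=h(2-h).$$
This equals $0,1,0,-3$ for $h=0,1,2,3$. Each term involves at most two bits, so the expression can be spread over the edges of a triangle.

*Proof of Theorem 3.* In case (a), put $\theta=3$ and choose an integer $Q\ge1$ with $(4Q-1)/(3Q-1)\le c$. In case (b), put $Q=1$. Let the expected preprocessing time be $O(n^C)$, where $C\ge3$.

Let $\Gamma$ be an undirected graph on $N$ vertices. Set $t=\lceil N^{1/C}\rceil$ and $a=\lceil t^{\theta-2}\rceil$. Take three copies of its vertex set and split them into groups of sizes $a$, $t$, and $t$, respectively, padding with isolated vertices. For each triple of groups $(U,X,Y)$, one from each copy, we build one digraph and one prediction. We then solve one instance on it for each vertex $q$ of $\Gamma$.

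**The digraph.** The vertices are $U\cup X\cup Y$ and a *hub*, so $n=a+2t+1$. The following edges are present, where $u\in U$, $x\in X$, $y\in Y$, and $w_0$ is a reference weight.

| Edge | Condition | $w_0$ |
|---|---|---|
| $(u,x)$ | $u,x$ adjacent in $\Gamma$ | 1 |
| $(x,y)$ | $x,y$ adjacent in $\Gamma$ | 1 |
| $(u,y)$ | $u,y$ adjacent in $\Gamma$ | 2 |
| $(u,y)$ | $u,y$ not adjacent in $\Gamma$ | 1 |
| to and from the hub | every other vertex | 3 |

Write $d_0$ and $\delta_0$ for the distances and detours under $w_0$. The nonempty shortest paths under $w_0$ are exactly:

1. the single edges;
2. the two-edge paths through the hub from $v$ to $v'\ne v$, where $(v,v')$ is not an edge;
3. the paths $u\to x\to y$ for which $uxy$ is a triangle of $\Gamma$.

**The instances.** Given $q$, let $\chi_v=1$ if $v$ is adjacent to $q$, and $\chi_v=0$ otherwise. Put $M=45Qn$ and $w=Mw_0+\pi$, where
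$$\pi(u,x)=Q(\chi_u+\chi_x-2\chi_u\chi_x),\qquad \pi(x,y)=Q(\chi_y-2\chi_x\chi_y),$$
$$\pi(u,y)=2Q\chi_u\chi_y-3Q+1\quad\text{if $u,y$ are adjacent},$$
and $\pi=0$ on all other edges. Note that $|\pi|\le3Q$.

A $w_0$-shortest path has at most two edges, so its $w$-length is within $6Q$ of $Md_0$. Any other path with the same ends has $w$-length at least $(d_0+1)(M-3Q)$, which exceeds $Md_0+6Q$ because $d_0\le6$. Thus every $w$-shortest path is $w_0$-shortest, and
$$|\delta-M\delta_0|\le15Q\quad\text{for all source–edge pairs}.\tag{8}$$

Under $w_0$, the only pairs with several shortest paths are the pairs $(u,y)$ that lie in triangles. For each triangle $uxy$, with $h=\chi_u+\chi_x+\chi_y$,
$$w(u,x)+w(x,y)-w(u,y)=3Q-1+Qh(2-h).\tag{9}$$
This is $-1$ if $uxyq$ is a 4-clique, and is $3Q-1$ or $4Q-1$ otherwise. So $\Gamma$ has a 4-clique if and only if $d(u,y)<w(u,y)$ for some $u,y$ in some instance.

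**The prediction.** The table $P$ does not depend on $q$. For a pair with $\delta_0\ge1$, predict $M\delta_0-15Q\ge30Qn$. By (8), the true detour lies in $[P,P+30Q]$, so it is always predicted within the factor $1+1/n\le4/3$.

A pair with $\delta_0=0$ consists of the source and the last edge of a path of type 1, 2, or 3. Predict $0$ for types 1 and 2, and $3Q-1$ for type 3. By (9), if $\Gamma$ has no 4-clique, then in case (a) every instance has $\eta_c=0$.

In general, the only pairs that can be inaccurate are those of type 3 and those of type 1 with an edge $(u,y)$. Hence every instance has
$$\eta_{1+1/n}\le at^2+at\le4t^\theta\le n^\theta .$$

**Running time.** If $\Gamma$ has no 4-clique, the assumed guarantee applies to all instances, in either case. The total expected time is then
$$O\!\left(\frac{N^3}{t^\theta}\Big(t^C+N\big(t^2+t^{\theta-\sigma}\big)\Big)\right)=O\big(N^4(t^{2-\theta}+t^{-\sigma})\big)=N^{4-\Omega(1)} .$$
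Run the whole reduction for three times this bound. Answer yes if it finds some $d(u,y)<w(u,y)$ or runs out of time. If $\Gamma$ has a 4-clique, the answer is always yes. Otherwise, by Markov's inequality, it is no with probability at least $2/3$. ∎
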